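# Strong Approximation of Critical Neural Networks: Gaussian Limits and Depth Proportional to Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how deep a random network with a tanh-type activation can be before its Gaussian process approximation fails, and what replaces that approximation. The depth $L$ and width $n$ grow together, the activation is fixed, and the weights need not be Gaussian. We couple the network to a Brownian motion so that the variances of all layers, up to depth proportional to $n$, match an explicit Brownian functional within relative error $O_{\mathbb P}(n^{-1/2})$. The rescaled output therefore has a limit law when $L/n\to\xi$. We compute its characteristic function and show that its cumulant of order $2k$ is $((k-1)!)^2(2\xi)^{k-1}+O(\xi^k)$. This proves Hanin's double scaling conjecture for these activations. For Gaussian weights, the total variation distance from the infinite width Gaussian has exact order $\min(1,L/n)$. We also identify the limit as a random function of the input. Finally, at critical tunings of the kind found for GELU and SWISH, we show that the approximation already fails at depth $n^{1/3}$.

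## 1 Introduction

Fully connected networks with random weights are the starting point of gradient training and the usual prior in Bayesian deep learning (Neal, 1996). For an input $x\in\mathbb R^d$ and an activation $\sigma$ acting coordinatewise, the network of width $n$ and depth $L$ is
$$
h_0=x/\sqrt d,\qquad h_l=n^{-1/2}\sigma(W_lh_{l-1})\in\mathbb R^n,\qquad f(x)=\langle w,h_L\rangle. \tag{1}
$$
The weights have mean zero and variance one. With $\sigma'(0)=1$ this is the critical tuning, at which the infinite width signal neither grows nor decays exponentially. If $L$ is fixed and $n\to\infty$, then $f$ converges to a Gaussian process. The sharp rates known at fixed depth have constants that depend on $L$, so they do not say how deep the network may be.

Expansions in powers of $1/n$ indicate that the relevant parameter is $L/n$ (Roberts, Yaida and Hanin, 2022). Hanin (2024) conjectured that the output of a critical network has a *double scaling limit* as $L/n\to\xi$. He further conjectured that its normalized cumulant of order $2k$ is $C_{2k}\xi^{k-1}+O(\xi^k)$, where $C_{2k}>0$ depends only on the universality class of $\sigma$. For ReLU the limit is known, because homogeneity turns $|h_L|^2$ into a product. Activations such as tanh are not homogeneous, and the remainders in their expansions have not been controlled uniformly in $L$.

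We prove the conjecture for tanh-type activations by approximating the whole sequence of variances $V_l=|h_l|^2$. At layer $l$, the nonlinearity shrinks $V_l$ by a relative amount of order $1/l$, while finite width perturbs it by a relative amount of order $n^{-1/2}$. On the time scale $t=l/n$ the first effect is singular at zero. We remove the singularity by solving the recursion exactly in terms of its multiplicative noise. Only the partial sums of the logarithm of that noise then need to be coupled.

The coupling gives an explicit limit law and the exact order of the Gaussian approximation error. For several inputs, we show that after a burn in the network acts as a deep linear network followed by a scalar normalization. An example shows that $L/n$ is the wrong parameter for another family of critical networks.

### 1.1 Related work

The closest work is Hanin (2024), who derives cumulant recursions and solves those of orders four, six and eight to leading order in $1/n$. Roberts, Yaida and Hanin (2022) classify critical activations and compute the fourth cumulant. Both expand in $1/n$ at fixed depth. Our results hold with $L$ proportional to $n$ and cover every order.

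Proportional limits are known in other settings. Hanin and Nica (2020) obtain log-normal limits for linear and ReLU networks at one input. Bassetti, Ladelli and Rotondo (2024) treat Gaussian linear networks at several inputs, and Li and Nica (2024) study ReLU correlations.

Li, Nica and Roy (2022) derive a covariance SDE for Gaussian networks whose activation is *shaped*, meaning that it approaches the identity as $n$ grows. Up to a linear drift term, the equation that our variance solves at positive times is theirs. With a fixed activation the solution must enter from infinity. We also obtain a pathwise rate and allow general weights. Tamai et al. (2023) propose a related stochastic logistic equation heuristically for networks at the edge of chaos.

At fixed depth, Favaro et al. (2025) prove the optimal total variation rate $1/n$ at one input. We use their idea of reducing this distance to fluctuations of the conditional variance. For general weights, Hanin (2023) proves the Gaussian limit, and Celli (2026) and Giovagnini, Kotitsas and Romito (2026) give rates. Celli's general bounds also permit slowly growing depth.

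To our knowledge, this is the first proof of the double scaling limit for a fixed smooth nonlinear activation.

## 2 Assumptions and notation

Write $|\cdot|$ for the Euclidean norm, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $g$ for a standard normal variable independent of everything else. Constants $c,C>0$ may depend on $\sigma$, the weight law, the inputs, a horizon $T$ and a moment order $p$. They never depend on $n$ or the layer.

**Assumption 1.** The entries of $w,W_1,W_2,\dots$ are i.i.d., with mean zero, variance one and finite moments of all orders. Their fourth moment is $\mu_4$.

**Assumption 2.** The function $\sigma$ is odd, smooth and bounded, with bounded derivatives. Moreover $\sigma'(0)=1$, $a:=-\sigma'''(0)>0$, and $|\sigma(t)|<|t|$ for $t\ne0$.

Examples are $\tanh$, $\sin$, $\arctan$ and $\frac{\sqrt\pi}{2}\operatorname{erf}$, with Gaussian, uniform or Rademacher weights.

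The infinite width variances are
$$
K_1=\mathbb EV_1,\qquad K_{l+1}=F(K_l),\qquad F(v)=\mathbb E\,\sigma(\sqrt v g)^2.
$$
We consider inputs in $\mathcal X=\{x:K_1>0\}$. This is $\mathbb R^d\setminus\{0\}$ if the weights are Gaussian or if $\sigma$ vanishes only at zero.

For $l\geq1$, both $V_l$ and $K_l$ lie in $I=[0,\sup\sigma^2]$. The function $F$ is smooth on $I$, with $F(v)=v-av^2+O(v^3)$ and $0<F(v)<v$ for $v>0$. Hence
$$
F(v)=\frac{v}{1+v\alpha(v)} \tag{2}
$$
for a smooth positive function $\alpha$ on $I$ with $\alpha(0)=a$. It follows that $c/l\le K_l\le C/l$ and
$$
\frac1{K_l}=\frac1{K_1}+\sum_{j=1}^{l-1}\alpha(K_j)=al+O(\log 2l). \tag{3}
$$

## 3 Layer variances: exact recursion and strong approximation

Let $S_1=V_1/K_1$ and $S_{l+1}=V_{l+1}/F(V_l)$. The value when $V_l=0$ is immaterial and is fixed in Appendix A. Define
$$
P_l=S_1\cdots S_l,\qquad A_l=\frac1{K_1}+\sum_{j=1}^{l-1}\alpha(V_j)P_j.
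$$
Then
$$
V_l=P_l/A_l. \tag{4}
$$
Indeed, if (4) holds at $l$, then $A_{l+1}=A_l(1+V_l\alpha(V_l))$, and (2) gives $V_{l+1}A_{l+1}=S_{l+1}V_lA_l=P_{l+1}$.

For a standard Brownian motion $B$, our comparison process is
$$
R_t=\frac{\mathcal E_t}{\bar{\mathcal E}_t},\qquad \mathcal E_t=e^{\sqrt2B_t-t},\qquad \bar{\mathcal E}_t=\frac1t\int_0^t\mathcal E_s\,ds,\qquad R_0=1.
$$
Its law does not depend on the activation, the weights or the input.

**Theorem 3.1 (Strong approximation).** Under Assumptions 1 and 2, fix $x\in\mathcal X$ and $T>0$. For each $n$, a Brownian motion can be constructed on an extension of the probability space so that, for all $p>2$ and $0<\varepsilon\le1$,
$$
\mathbb P\left\{\max_{1\le l\le Tn}\left|\frac{V_l}{K_lR_{l/n}}-1\right|>\varepsilon\right\}\le\frac{C}{(\varepsilon\sqrt n)^p}.
$$

*Proof outline.* The full proof is in Appendix A. Given the earlier layers, $S_l$ is an average of $n$ i.i.d. variables. Their mean is close to 1 and their variance is close to 2, because $h_{l-1}$ is small and spread over many coordinates. A quantile coupling makes $\log P_l$ uniformly close to $\log\mathcal E_{l/n}$. All coefficients in $A_l$ are positive, so (4) transmits this error without amplification. It remains to replace those coefficients by equal weights.

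The order $n^{-1/2}$ cannot generally be improved. The variables $\sqrt n(V_1/K_1-1)$ and $\sqrt n(R_{1/n}-1)$ are both asymptotically normal, and their variances usually differ.

## 4 The limit law and the distance from Gaussian

### 4.1 The double scaling limit

Let $H(\lambda)=\operatorname{arsinh}^2\sqrt\lambda$, and write $\kappa_j$ for the cumulant of order $j$.

**Theorem 4.1 (Double scaling).** Under Assumptions 1 and 2, let $x\in\mathcal X$ and $L,n\to\infty$ with $L/n\to\xi\in[0,\infty)$. Then
$$
\sqrt{aL}\,f(x)\Rightarrow Y_\xi:=\sqrt{R_\xi}\,g,
$$
and all moments converge. For $\xi>0$,
$$
\mathbb Ee^{itY_\xi}=\frac{e^{-\xi/4}}{\sqrt{\pi\xi}}\int_0^\infty s^{-1/2}\exp\left\{-\frac{H(s+\xi t^2/2)}{\xi}\right\}ds. \tag{5}
$$
For every $k\ge1$, as $\xi\to0$,
$$
\kappa_{2k}(Y_\xi)=((k-1)!)^2(2\xi)^{k-1}+O(\xi^k). \tag{6}
$$

The proof is in Appendix B.

Hanin (2024) divides $\kappa_{2k}$ by $(2k-1)!!$. In that normalization the constants for $k=2,3,4$ are $2/3$, $16/15$ and $96/35$. The first is the known value. We recall the next two being reported differently there, so we record a separate check of $16/15$.

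By time reversal, $R_\xi$ has the law of $1/\int_0^1e^{\epsilon B_s+\epsilon^2s/2}ds$ with $\epsilon^2=2\xi$. To second order its random part is $-\epsilon\int B+\epsilon^2\{(\int B)^2-\frac12\int B^2\}$. The leading third cumulant is therefore $6\epsilon^4(\frac19-\frac1{15})=\frac{16}{15}\xi^2$.

### 4.2 The sharp rate

**Theorem 4.2 (Distance from Gaussian).** Under Assumption 2, let the weights be Gaussian and $x\neq0$. For all sufficiently large $n$ and every $L\ge1$,
$$
c\min(1,L/n)\le d_{\rm TV}\big(f(x),N(0,K_L)\big)\le C\min(1,L/n).
$$
For general weights satisfying Assumption 1 and $x\in\mathcal X$, the Kolmogorov distance is at most $C(L/n+n^{-1/2})$.

The proof is in Appendix B. For Gaussian weights, the infinite width approximation is thus valid exactly when $L=o(n)$.

## 5 The network as a random function

Let $K_1(x,x')=\mathbb E\langle h_1(x),h_1(x')\rangle$. Recursively let $K_{l+1}(x,x')=\mathbb E\,\sigma(G(x))\sigma(G(x'))$, where $G$ is a centered Gaussian process with covariance $K_l$. Write $\Gamma_l$ for the corresponding correlation kernel.

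For $k$ inputs, let $\mathbf B$ be a $k\times k$ matrix of independent Brownian motions, and define the positive definite process
$$
dN_t=N_t^{1/2}\,\frac{d\mathbf B_t+d\mathbf B_t^\top}{\sqrt2}\,N_t^{1/2},\qquad N_0=I_k. \tag{7}
$$

**Theorem 5.1 (Functional limit).** Under Assumptions 1 and 2, $\Gamma_l$ converges uniformly on $\mathcal X^2$ to a kernel $\Gamma_\infty$. Given $x_1,\dots,x_k\in\mathcal X$, put $\Gamma=(\Gamma_\infty(x_i,x_j))_{ij}$ and
$$
M_t=\Gamma^{1/2}N_t\Gamma^{1/2},\qquad \bar M_\xi=\frac1\xi\int_0^\xi M_t\,dt,\qquad
\Sigma_\xi(i,j)=\frac{M_\xi(i,j)}{\sqrt{\bar M_\xi(i,i)\bar M_\xi(j,j)}},
$$
with $\bar M_0=\Gamma$. If $L,n\to\infty$ and $L/n\to\xi\in[0,\infty)$, then $(\sqrt{aL}\,f(x_i))_{i\le k}$ converges in law, with all moments, to a vector that is $N(0,\Sigma_\xi)$ given $\Sigma_\xi$. For every probability measure $\nu$ on $\mathcal X$, the function $\sqrt{aL}\,f$ converges weakly in $L^2(\nu)$ to the process with these marginals.

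The proof is in Appendix C. The limit is Gaussian exactly when $\xi=0$. The activation and the weight law enter it only through $\Gamma_\infty$.

## 6 An example with a shorter depth scale

Some activations can be tuned to criticality at a positive variance. Take Gaussian weights of variance $C_W/n$ and Gaussian biases of variance $C_b$. The conditional variances of the preactivations then satisfy
$$
V_{l+1}=\frac1n\sum_{i=1}^n\varphi(\sqrt{V_l}\,g_{l,i}),\qquad \varphi=C_b+C_W\sigma^2,
$$
with i.i.d. standard normal $g_{l,i}$. The output has the law of $\sqrt{V_L}\,g$. In this section $F(v)=\mathbb E\varphi(\sqrt vg)$.

**Proposition 6.1.** Suppose $\sigma$ is continuous with at most linear growth, $\varphi$ is not constant, $F$ is nondecreasing, and $\|\varphi(\sqrt vg)\|_4\le CF(v)$ for all $v$. Suppose that
$$
V_0=K_*=F(K_*)>0,\qquad F'(K_*)=1,\qquad F''(K_*)\ne0.
$$
If $L=o(n^{1/3})$, the total variation distance between the output and $N(0,K_*)$ tends to zero. If $L/n^{1/3}\to\infty$ and $L\le Tn$, it stays bounded away from zero.

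The proof is in Appendix D. Roberts, Yaida and Hanin (2022, Chapter 5) find such fixed points for GELU and SWISH. The other hypotheses hold for both, because $\sigma(t)^2+\sigma(-t)^2$ increases with $|t|$ and lies between $t^2/2$ and $t^2$. The exponent $1/3$ is the familiar one for a noisy tangent bifurcation (Hirsch, Huberman and Scalapino, 1982).

## 7 Discussion

For tanh-type networks, $L/n$ measures the error of the Gaussian approximation and indexes an explicit family of limits. Proposition 6.1 shows that criticality alone does not guarantee this scaling.

We prove the cumulant formula (6) in the double scaling limit. We do not prove a version at finite $L$ and $n$ that is uniform as $L/n\to0$. Other open directions are unbounded or non-odd activations, a rate in Theorem 5.1, and the tangent kernel.

## Appendix A. Strong approximation

We use two published inequalities.

**Rio (2009).** If $p\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. Combining this with Doob's inequality, as in Keslin and Wu (2026), gives for martingale differences
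$$
\Big\|\max_l\Big|\sum_{j\le l}D_j\Big|\Big\|_p^2\le C\sum_j\|D_j\|_p^2. \tag{8}
$$

**Bobkov (2018).** For i.i.d. $Y_i$ with mean zero and variance one, the $p$-Wasserstein distance between $n^{-1/2}\sum_{i\le n}Y_i$ and $g$ is at most $C_p(\mathbb E|Y_1|^{p+2})^{1/p}n^{-1/2}$. The quantile coupling attains this distance for every $p$.

Let $\mathcal F_l$ be generated by the first $l$ layers. Put $u_l=h_l/|h_l|$, taking the first basis vector if $h_l=0$. Let $\theta_l=\sum_iu_{l,i}^4$ and $y_{l+1}=W_{l+1}u_l$. Define $\phi_v(y)=\sigma(\sqrt vy)/\sqrt{F(v)}$ and $\phi_0(y)=y$. Then
$$
S_{l+1}=\frac1n\sum_{i=1}^n\phi_{V_l}(y_{l+1,i})^2,
$$
which also defines $S_{l+1}$ when $V_l=0$. The summands are i.i.d. given $\mathcal F_l$. Write $b_l=\mathbb E[S_l\mid\mathcal F_{l-1}]-1$, so that $b_1=0$. We may assume that $n$ is large.

**Lemma A.1 (One layer).** Let $\omega$ be a row of weights, $u$ a unit vector, $y=\langle\omega,u\rangle$ and $\theta=\sum_iu_i^4$. Uniformly in $u$ and $v\in I$, we have $\|y\|_p\le C$, $|\phi_v(y)|\le C|y|$, and
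$$
\phi_v(y)=y-\tfrac a6v(y^3-3y)+O\big(v^2(|y|+|y|^5)\big), \tag{9}
$$
$$
|\mathbb E\phi_v(y)^2-1|\le C(v\theta+v^2\sqrt\theta),\qquad |\operatorname{Var}\phi_v(y)^2-2|\le C(v+\theta). \tag{10}
$$

*Proof.* Rio's inequality bounds $\|y\|_p$, and $F(v)\ge cv$ bounds $\phi_v$. Multiplying the expansions $\sigma(t)=t-at^3/6+O(|t|^5)$ and $\sqrt{v/F(v)}=1+av/2+O(v^2)$ gives (9). We have $\mathbb Ey^2=1$ and $\mathbb Ey^4=3+(\mu_4-3)\theta$. Since (9) implies $\|\phi_v(y)^2-y^2\|_2\le Cv$, the variance bound follows.

The function $\psi(t)=\sigma(t)^2-t^2+at^4/3$ is $O(t^6)$ at zero and has a bounded sixth derivative. Thus the third derivative of $y\mapsto\psi(\sqrt vy)$ is at most $Cv^3|y|^3$. Replacing the entries of $\omega$ by Gaussians one at a time gives
$$
|\mathbb E\psi(\sqrt vy)-\mathbb E\psi(\sqrt vg)|\le Cv^3\sum_i|u_i|^3\le Cv^3\sqrt\theta.
$$
The quadratic term has the same mean under both laws, and the quartic terms differ by $O(v^2\theta)$. Dividing by $F(v)$ completes the proof. ∎

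**Lemma A.2 (Bounds uniform in depth).** Let $\delta_l=V_l/K_l-1$. For every $p\geq2$ and $1\le l\le Tn$:

(a) $\|V_l\|_p\le C/l$, uniformly in $x$.

(b) For some constant $C_0$, the event $\Omega_n=\{\theta_j\le C_0/n,\ |S_j-1|\le\frac12\text{ for all }1\le j\le Tn\}$ has probability at least $1-Cn^{-p}$.

(c) $\|\delta_l\|_p\le C\sqrt{l/n}$.

*Proof.* (a) The function $\sigma(t)^{-2}-t^{-2}$ tends to $a/3$ at zero. By Assumption 2 it is bounded below by some $c>0$, so $\sigma(t)^2\le t^2/(1+ct^2)$. Let $Z_{l+1}=|y_{l+1}|^2/n$. Then $V_1\le1/c$, and Jensen's inequality gives
$$
V_{l+1}\le \frac{V_lZ_{l+1}}{1+cV_lZ_{l+1}}.
$$
On $\{V_l>0\}$, taking reciprocals and iterating yields $1/V_l\ge c\sum_{j=1}^l(Z_{j+1}\cdots Z_l)^{-1}$. The harmonic mean is at most the arithmetic mean, so
$$
V_l\le\frac1{cl^2}\sum_{j=1}^lZ_{j+1}\cdots Z_l.
$$
Given the past, $Z_j-1$ is centered with $L^p$ norm at most $Cn^{-1/2}$. For integer $p$, the binomial formula gives $\mathbb E[Z_j^p\mid\mathcal F_{j-1}]\le1+C/n$. Each product therefore has bounded $L^p$ norm.

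(b) Suppose the conditions defining $\Omega_n$ hold through layer $l$. Then $V_l>0$, and $|b_{l+1}|\le1/4$ by (10). Apply Rio's and Markov's inequalities at a high moment. With conditional probability at least $1-Cn^{-p-1}$, we have $|S_{l+1}-1|\le1/2$ and $n^{-1}\sum_iy_{l+1,i}^4\le\mu_4+4$. In that case
$$
\theta_{l+1}=\frac{\sum_i\phi_{V_l}(y_{l+1,i})^4}{n^2S_{l+1}^2}\le\frac{C_0}n
$$
for a fixed $C_0$. The first layer is handled in the same way, since $\sigma$ is bounded and $K_1>0$. A union bound proves (b).

In particular $\|\theta_l\|_p\le C/n$. Together with (a), (10) and Hölder's inequality, this gives
$$
\|b_l\|_p\le C\Big(\frac1{ln}+\frac1{l^2\sqrt n}\Big),\qquad\sum_{l\le Tn}\|b_l\|_p\le \frac C{\sqrt n}. \tag{11}
$$

(c) Put $\rho_l=F(V_l)/F(K_l)$, whose moments are bounded by (a). Then
$$
\delta_{l+1}=(\rho_l-1)+\rho_lb_{l+1}+\rho_l(S_{l+1}-1-b_{l+1}). \tag{12}
$$
Always $|\rho_l-1|\le C|\delta_l|$, which proves (c) for any bounded range of layers.

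Near zero, $F$ increases and $F(v)/v$ decreases. Away from zero, $F$ is bounded below and $F(v)/v$ is bounded away from one. Hence, for all small $K$ and all $v\in I$, the ratio $F(v)/F(K)$ lies between $1$ and $v/K$. So $|\rho_l-1|\le|\delta_l|$ for all $l$ beyond some fixed $l_0$. Rio's inequality then gives
$$
\|\delta_{l+1}\|_p^2\le\big(\|\delta_l\|_p+C\|b_{l+1}\|_{2p}\big)^2+C/n.
$$
By induction, $\|\delta_l\|_p\le C\sqrt{l/n}+C\sum_{j\le l}\|b_j\|_{2p}$. Now use (11). ∎

**Proof of Theorem 3.1.**

*The coupling.* Let $\eta_l$ be the quantile transform of $S_l$, given $\mathcal F_{l-1}$, to a standard normal. Atoms are split using independent uniform variables, which we add to the filtration. Each $\eta_l$ is independent of $\mathcal F_{l-1}$. Interpolating with independent Brownian bridges gives a Brownian motion with $B_{l/n}-B_{(l-1)/n}=\eta_l/\sqrt n$.

The variables $D_l=S_l-1-b_l-\sqrt{2/n}\,\eta_l$ are martingale differences. Let $s^2$ be the conditional variance of one summand of $S_{l+1}$. If $s^2\ge1$, Bobkov's inequality and (10) bound the conditional $L^p$ norm of $\sqrt nD_{l+1}$ by $C(n^{-1/2}+V_l+\theta_l)$. If $s^2<1$, then (10) forces $V_l+\theta_l\ge c$, and the same bound is trivial. Thus
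$$
\|D_l\|_p+\|b_l\|_p\le Ce_l,\qquad e_l=\frac1n+\frac1{l\sqrt n},
$$
where the case $l=1$ is immediate.

*The partial sums.* On $\Omega_n$, expanding the logarithm gives
$$
\log\frac{P_l}{\mathcal E_{l/n}}=\sum_{j\le l}\Big[D_j-\frac{\eta_j^2-1}n+b_j-\frac12\Big\{(S_j-1)^2-\frac{2\eta_j^2}n\Big\}+O(|S_j-1|^3)\Big].
$$
Apply (8) to the first two terms, using $\sum_j e_j^2\le C/n$, and apply (11) to the third. The last two terms have $L^p$ norms at most $Ce_j/\sqrt n$ and $Cn^{-3/2}$. Summing gives
$$
\varepsilon_1:=\mathbf 1_{\Omega_n}\max_{l\le Tn}\big|\log(P_l/\mathcal E_{l/n})\big|,\qquad\|\varepsilon_1\|_p\le C/\sqrt n. \tag{13}
$$

*The denominator.* Let $\tilde{\mathcal E}_l$ be $K_lA_l$ with each $P_j$ replaced by $\mathcal E_{j/n}$. By (3), the weights $\pi_0=K_l/K_1$ and $\pi_j=K_l\alpha(K_j)$, $1\le j<l$, sum to one. Therefore
$$
\begin{aligned}
\tilde{\mathcal E}_l-\bar{\mathcal E}_{l/n}
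&=K_l\sum_{j=1}^{l-1}\{\alpha(V_j)-\alpha(K_j)\}\mathcal E_{j/n}
+\sum_{j=1}^{l-1}\Big(\pi_j-\frac1l\Big)(\mathcal E_{j/n}-1)\\
&\quad+\frac1l\sum_{j=0}^{l-1}n\int_{j/n}^{(j+1)/n}(\mathcal E_{j/n}-\mathcal E_s)\,ds.
\end{aligned}
$$
For the first sum, use $|\alpha(V_j)-\alpha(K_j)|\le C|\delta_j|/j$ and Lemma A.2(c). For the second, use $\|\mathcal E_{j/n}-1\|_p\le C\sqrt{j/n}$ and, from (3),
$$
|\pi_j-1/l|\le C\{(lj)^{-1}+l^{-2}\log2l\}.
$$
The summands of the third are martingale differences in the Brownian filtration, each with norm at most $C/\sqrt n$. Altogether,
$$
\|\tilde{\mathcal E}_l-\bar{\mathcal E}_{l/n}\|_p\le \frac{C\log 2l}{\sqrt{ln}}.
$$
For $p>2$, the $p$th powers sum over $l$ to at most $Cn^{-p/2}$. Since $1/\min_{t\le T}\mathcal E_t$ has all moments,
$$
\varepsilon_2:=\max_{l\le Tn}\big|\tilde{\mathcal E}_l/\bar{\mathcal E}_{l/n}-1\big|,\qquad\|\varepsilon_2\|_p\le C/\sqrt n. \tag{14}
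$$

On $\Omega_n$, positivity of the coefficients gives $|\log(K_lA_l/\tilde{\mathcal E}_l)|\le\varepsilon_1$. If also $\varepsilon_1,\varepsilon_2\le\varepsilon/8$, then (4) gives
$$
1-\varepsilon\le\frac{e^{-2\varepsilon_1}}{1+\varepsilon_2}\le\frac{V_l}{K_lR_{l/n}}\le\frac{e^{2\varepsilon_1}}{1-\varepsilon_2}\le1+\varepsilon.
$$
Markov's inequality, (13), (14) and Lemma A.2(b) finish the proof. ∎

## Appendix B. The limit law and the sharp rate

The next lemma is a known companion of Bougerol's identity (see Matsumoto and Yor, 2005). We include a proof in our normalization.

**Lemma B.1.** For $t>0$ and $\lambda\ge0$, the process $X_t=R_t/t$ satisfies
$$
\mathbb E\big[\sqrt{X_t}\,e^{-\lambda X_t}\big]=t^{-1/2}e^{-t/4-H(\lambda)/t}.
$$

*Proof.* Itô's formula gives $dX=-X^2dt+\sqrt2X\,dB$. Direct differentiation shows that $G(z,r)=\sqrt z\,e^{-z\sinh^2r}$ satisfies
$$
z^2(G_{zz}-G_z)=\tfrac14(G_{rr}-G).
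$$
On each interval $[\epsilon,T]$, the process $X$ has bounded moments of all orders. So $U(t,r)=e^{t/4}\mathbb EG(X_t,r)$ is a bounded solution of $U_t=U_{rr}/4$ there. It is therefore the convolution of $U(\epsilon,\cdot)$ with the heat kernel $(\pi s)^{-1/2}e^{-r^2/s}$ at $s=t-\epsilon$.

The measure $G(z,r)\,dr$ has mass at most $\sqrt\pi$. As $z\to\infty$, it converges weakly to a point mass of size $\sqrt\pi$ at zero. Since $X_\epsilon\to\infty$ almost surely, letting $\epsilon\to0$ gives $U(t,r)=t^{-1/2}e^{-r^2/t}$. Put $\lambda=\sinh^2r$. ∎

**Proof of Theorem 4.1.** Theorem 3.1 and (3) give $aLV_L\Rightarrow R_\xi$. Given $\mathcal F_L$, the Berry–Esseen theorem puts $\langle w,u_L\rangle$ within Kolmogorov distance $C\sqrt{\theta_L}$ of $g$. Since $f=\sqrt{V_L}\langle w,u_L\rangle$, convergence in law follows from Lemma A.2(b). Lemma A.2(a) gives $\|f\|_p\le C/\sqrt L$, so all moments converge.

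Insert $z^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-sz}ds$ into Lemma B.1. This gives
$$
\mathbb Ee^{-\lambda X_\xi}=e^{-\xi/4-H(\lambda)/\xi}J_\xi(\lambda),\qquad
J_\xi(\lambda)=\frac1{\sqrt{\pi\xi}}\int_0^\infty s^{-1/2}e^{-\{H(\lambda+s)-H(\lambda)\}/\xi}\,ds.
$$
Taking $\lambda=\xi t^2/2$ proves (5). Taking $\lambda=0$ shows that $J_\xi(0)=e^{\xi/4}$.

The function $H$ is smooth on $[0,\infty)$, and each derivative of positive order is bounded. Hence, for $j\ge1$,
$$
|H^{(j)}(s)-H^{(j)}(0)|\le C_j\min(s,1)\le C_j'H(s).
$$
Differentiating under the integral gives
$$
|J_\xi^{(k)}(0)|\le\frac{C_k}{\sqrt\xi}\int_0^\infty s^{-1/2}\Big(1+\frac{H(s)}\xi\Big)^ke^{-H(s)/\xi}\,ds\le C_k'J_{2\xi}(0).
$$
So each derivative of $\log J_\xi$ at zero is bounded for $\xi\le1$. It follows that
$$
\kappa_k(R_\xi)=\xi^k\kappa_k(X_\xi)=(-1)^{k-1}H^{(k)}(0)\,\xi^{k-1}+O(\xi^k).
$$

Finally, $\lambda(1+\lambda)H''+(\lambda+\frac12)H'=\frac12$. Evaluating this identity and its derivatives at zero gives $H'(0)=1$ and $(k+\frac12)H^{(k+1)}(0)=-k^2H^{(k)}(0)$. Thus
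$$
(-1)^{k-1}H^{(k)}(0)=\frac{2^{k-1}((k-1)!)^2}{(2k-1)!!}.
$$
Since $\mathbb Ee^{itY_\xi}=\mathbb Ee^{-t^2R_\xi/2}$, we have $\kappa_{2k}(Y_\xi)=(2k-1)!!\,\kappa_k(R_\xi)$. This proves (6). ∎

**Proof of Theorem 4.2.**

*Upper bounds.* We may assume $L\le n$. For a Borel set $E$, the map $q\mapsto\mathbb P\{\sqrt qg\in E\}$ has two derivatives that are bounded on $[\frac12,\frac32]$, uniformly in $E$. Its first order Taylor remainder at $q=1$ is therefore at most $C(q-1)^2$ for all $q\ge0$. Hence
$$
d_{\rm TV}\big(\sqrt{V_L}\,g,\sqrt{K_L}\,g\big)\le C\big(|\mathbb E\delta_L|+\mathbb E\delta_L^2\big).
$$
In (12), $\rho_l-1=\chi_l\delta_l+O(K_l\delta_l^2)$ with $\chi_l=K_lF'(K_l)/F(K_l)$, and $|\chi_l|\le1$ for $l\ge l_0$. Lemma A.2(c) gives $K_l\mathbb E\delta_l^2\le C/n$. Taking expectations and iterating,
$$
|\mathbb E\delta_L|\le CL/n+C\sum_{l\le L}\|b_l\|_2.
$$
For Gaussian weights, $b_l=0$ and $f$ has the law of $\sqrt{V_L}\,g$. For general weights, (11) and the Berry–Esseen error at the output each add $C/\sqrt n$.

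*Lower bound.* The bounded function $\psi(t)=\cos2t-2e^{-1}\cos(\sqrt2t)+e^{-2}$ satisfies $\mathbb E\psi(\sqrt qg)=(e^{-q}-e^{-1})^2$. The distance is therefore at least $c\,\mathbb E\min(\delta_L^2,1)$.

If the lower bound failed, then $\delta_L/\sqrt{\min(1,L/n)}$ would tend to zero in probability along some sequence with $n\to\infty$. Along a subsequence, one of the following cases holds.

1. *$L$ is constant.* Given $\mathcal F_{L-1}$, the variable $\sqrt n\delta_L$ is a shifted, normalized i.i.d. sum. Its summands have bounded moments, and their variance tends to a positive constant. The Berry–Esseen theorem prevents convergence to zero.

2. *$L\to\infty$ and $L/n\to\xi<\infty$.* Theorem 3.1 gives $\sqrt{n/L}\,\delta_L=\sqrt{n/L}\,(R_{L/n}-1)+o_{\mathbb P}(1)$. If $\xi>0$, the limit is not zero, because $\mathbb E\sqrt{R_\xi}=e^{-\xi/4}$. If $\xi=0$, the limit is $N(0,2/3)$, because $R_t-1=\sqrt2(B_t-t^{-1}\int_0^tB_s\,ds)+O_{\mathbb P}(t)$.

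3. *$L/n\to\infty$.* We have $V_{l+1}\le V_lZ_{l+1}$, where the $Z_l$ are i.i.d. $\chi_n^2/n$ and $\mathbb E\sqrt{Z_l}\le1-c/n$. Starting from Lemma A.2(a) at layer $n$ gives $\mathbb E\sqrt{V_L/K_L}\le C\sqrt{L/n}\,e^{-cL/n}$. So $\delta_L\to-1$ in probability.

Each case is a contradiction. ∎

## Appendix C. Functional limit

**Lemma C.1 (Linear networks).** Let $U_0$ be an $n\times k$ matrix with orthonormal columns, and let $U_{j+1}=n^{-1/2}W^{(j)}U_j$ with fresh weight matrices. Then $U_{\lfloor nt\rfloor}^\top U_{\lfloor nt\rfloor}$ converges in law, uniformly on compact time intervals, to the solution of (7).

*Proof.* The matrices $Q_j=U_j^\top U_j$ form a martingale. The conditional covariance of entries $(\alpha,\beta)$ and $(\gamma,\delta)$ of the next increment is
$$
\frac1n\Big\{Q_{\alpha\gamma}Q_{\beta\delta}+Q_{\alpha\delta}Q_{\beta\gamma}+(\mu_4-3)\sum_iU_{i\alpha}U_{i\beta}U_{i\gamma}U_{i\delta}\Big\}.
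$$
As in Lemma A.2(a), the column norms have bounded moments for $j\le Tn$. The increments of $Q$ therefore have fourth moments $O(n^{-2})$, so the largest jump tends to zero in $L^2$. Also $\mathbb E\sum_iU_{i\alpha}^4\le C/n$ for $j\ge1$. Hence the last term above contributes $O(1/n)$ in total expectation. The first two terms are the covariation of (7).

The coefficients of (7) are locally Lipschitz on the positive definite cone. Its trace is a nonnegative local martingale, and Itô's formula shows that $\log\det N$ is a Brownian motion with constant drift. So the solution is unique and stays in the cone for all time.

Martingales with negligible jumps, whose predictable covariations approach those of a well-posed diffusion, converge to that diffusion (Ethier and Kurtz, 1986, Theorem 7.4.1). Apply this after localizing to compact subsets of the cone. ∎

**Proof of Theorem 5.1.**

*The kernel.* We have $\Gamma_{l+1}=\mathbb E\phi_v(g)\phi_{v'}(g')$, where $v=K_l(x,x)$, $v'=K_l(x',x')$, and $g,g'$ are standard normal with correlation $\Gamma_l$. Since $g^3-3g$ is uncorrelated with $g'$, (9) gives
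$$
|\Gamma_{l+1}-\Gamma_l|\le C(v^2+v'^2)\le C/l^2.
$$
This bound is uniform in the inputs. So $\Gamma_\infty$ exists and is continuous.

*Linearization after a burn in.* Fix one input and put $q_l=\sqrt{A_l}\,h_l$. By (4), $|q_l|^2=P_l$ and
$$
q_{l+1}=n^{-1/2}\sqrt{P_l}\,\phi_{V_l}(y_{l+1}).
$$
Fix $m$. Let $p_m=q_m$ and $p_{l+1}=n^{-1/2}W_{l+1}p_l$, and put $\Delta_l=q_l-p_l$. In the notation of Lemma A.1, every fixed vector $\Delta$ satisfies
$$
\big|\mathbb E\langle\omega,\Delta\rangle(y^3-3y)\big|=\Big|(\mu_4-3)\sum_i\Delta_iu_i^3\Big|\le C|\Delta|\sqrt\theta.
$$
Expanding the square and using (9),
$$
\mathbb E[|\Delta_{l+1}|^2\mid\mathcal F_l]\le|\Delta_l|^2+C\sqrt{P_l}\,|\Delta_l|\big(V_l\sqrt{\theta_l}+V_l^2\big)+CP_lV_l^2.
$$
Let $\tau$ be the first $l\ge m$ with $P_l>\Lambda$, and let $D^2=\max_{m\le l\le L}\mathbb E|\Delta_{l\wedge\tau}|^2$. Summing, with Cauchy–Schwarz and Lemma A.2, gives
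$$
D^2\le C\sqrt\Lambda\,D\Big(\frac{\log n}{\sqrt n}+\frac1m\Big)+\frac{C\Lambda}m.
$$
Thus $\limsup_nD^2\le C\Lambda/m$. By (13) and the maximal inequality for $\mathcal E$, we have $\limsup_n\mathbb P\{\tau\le L\}\le1/\Lambda$. Hence
$$
|\Delta_L|^2+\frac1L\sum_{l=m}^{L-1}|\Delta_l|^2\longrightarrow0 \tag{15}
$$
in probability, as $n\to\infty$ and then $m\to\infty$.

*The Gram matrix.* For fixed $m$, the Gram matrix of $(q_m(x_i))_i$ converges in probability to $(\Gamma_m(x_i,x_j))_{ij}$. This follows by induction on the layer from Lindeberg's theorem, Lemma A.2(b) and the law of large numbers, together with $K_mA_m\to1$.

Apply Lemma C.1 to the orthonormal factor in the polar decomposition of $(q_m(x_1),\dots,q_m(x_k))$. The Gram process of the $p_l(x_i)$ then converges to $\Gamma_m^{1/2}N_t\Gamma_m^{1/2}$. Now
$$
\widehat\Sigma(i,j):=\frac{\langle h_L(x_i),h_L(x_j)\rangle}{\sqrt{K_L(x_i,x_i)K_L(x_j,x_j)}}
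=\frac{\langle q_L(x_i),q_L(x_j)\rangle}{\sqrt{(K_LA_L)(x_i)\,(K_LA_L)(x_j)}}.
$$
By (13) and (14), both $K_LA_L$ and $L^{-1}\sum_{l=m}^{L-1}|q_l|^2$ equal $\bar{\mathcal E}_{L/n}+o_{\mathbb P}(1)$. Using (15) and letting $m\to\infty$ gives $\widehat\Sigma\Rightarrow\Sigma_\xi$ (Billingsley, 1999, Theorem 3.2).

*The output.* Given $\mathcal F_L$, the vector $(f(x_i)/\sqrt{K_L(x_i,x_i)})_i$ is a sum of independent terms with total covariance $\widehat\Sigma$. Their fourth moments sum to at most $C\sum_i\widehat\Sigma(i,i)^2\theta_L(x_i)$, which tends to zero in probability. Lyapunov's theorem and (3) give the finite dimensional limit. Lemma A.2(a) gives convergence of moments.

The limit process is continuous in probability because $\Gamma_\infty$ is continuous. It therefore has a measurable version, whose paths lie in $L^2(\nu)$. For measurable processes, finite dimensional convergence and uniform integrability of the squares under $\nu\otimes\mathbb P$ imply weak convergence in $L^2(\nu)$ (Cremers and Kadelka, 1986). Uniform integrability holds because Lemma A.2(a) gives $\sup_x\mathbb E(\sqrt Lf(x))^4\le C$. ∎

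## Appendix D. Criticality at positive variance

**Proof of Proposition 6.1.** Let $s$ be the sign of $F''(K_*)$, and put $Y_l=s(V_l-K_*)$ and $\beta=|F''(K_*)|/4$. Then $\mathbb E[Y_{l+1}\mid Y_l]=\mathcal G(Y_l)$ for a nondecreasing function $\mathcal G$. Choose $\epsilon<\min\{K_*,1/(6\beta)\}$ so that
$$
y+\beta y^2\le\mathcal G(y)\le y+3\beta y^2\qquad(|y|\le\epsilon).
$$
On this interval the centered increment has variance between $c/n$ and $C/n$, and third absolute moment at most $Cn^{-3/2}$. Let $\gamma=n^{-1/3}$.

*Shallow depths.* Suppose $L\gamma\to0$. Until $|Y_l|$ first exceeds $\gamma$, the accumulated drift is at most $3\beta L\gamma^2=o(\gamma)$. By Doob's inequality, the maximum of the martingale part is $O_{\mathbb P}(\sqrt{L/n})=o_{\mathbb P}(\gamma)$. So $V_L\to K_*$ in probability, which gives convergence in total variation.

*Exit time.* Let $\tau$ be the exit time from $[-\epsilon,\epsilon]$. For a small constant $r>0$, put $z_l=rY_l/\gamma$ and $\psi(z)=\arctan(z-1)$. Before $\tau$, the drift $d_l$ of $z_l$ satisfies
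$$
\beta\gamma z_l^2/r\le d_l\le|z_l|/2,
$$
and its conditional variance $v_l$ lies between $cr^2\gamma$ and $Cr^2\gamma$. Taylor's formula at $z_l+d_l$ gives
$$
\mathbb E[\psi(z_{l+1})-\psi(z_l)\mid z_l]\ge\frac{c\gamma}r\,\frac{z_l^2}{1+z_l^2}+\frac{v_l}2\psi''(z_l+d_l)-C\gamma^{3/2}.
$$
If $|z_l|\le1/2$, then $|z_l+d_l|\le3/4$, where $\psi''\ge c$. If $|z_l|>1/2$, the first term dominates the second once $r$ is small. Fix such an $r$. For large $n$, the right side is at least $c\gamma$ in both cases. Since $\psi$ is bounded, optional stopping gives $\mathbb E\tau\le Cn^{1/3}$.

*No return.* Fix $\eta>0$. The fourth moment hypothesis and a union bound show that, with probability $1-O(1/n)$,
$$
|V_{l+1}-F(V_l)|\le\eta F(V_l)\qquad\text{for all }l\le Tn.
$$
For $y_0=\pm\epsilon$ we have $\mathcal G(y_0)\ge y_0+\beta\epsilon^2$. Take $\eta$ small. On the event above, monotonicity of $F$ shows that $Y_l\ge y_0$ implies $Y_{l+1}\ge y_0$. The chain therefore exits above $\epsilon$ and stays there.

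If $L/n^{1/3}\to\infty$ and $L\le Tn$, it follows that $s(V_L-K_*)\ge\epsilon$ with probability tending to one. The probability that the output lies in $[-1,1]$ then stays bounded away from its value under $N(0,K_*)$. ∎
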